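# On the Disconnected Widths of Overparametrized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Surplus neurons let a network divide a true neuron among several copies, and this joins the permutation modes of its posterior into a continuum. We ask whether that continuum reaches every network that computes the true function. For one-hidden-layer ReLU networks with $p$ inputs and $q$ outputs, and for almost every teacher, we count the connected components of the set of exact representations at every width. The count is not monotone. One surplus neuron connects the set. If the teacher has more than $p$ neurons and $q<p$, the set breaks apart again when the surplus equals $2q$ or $p$, and at no other positive surplus. We also determine the largest surplus at which any teacher can be disconnected, and show that further neurons turn the extra components into holes. For scalar outputs, the extra components lie behind posterior barriers that grow linearly with the sample size, and some have the same weight norm as the teacher.

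## 1 Introduction

Data cannot distinguish two weight vectors that compute the same function. The set of all weights computing the true function $f^*$ therefore describes the parameter uncertainty that no sample can remove. Rügamer (2026), building on Kobialka et al. (2026), studies this uncertainty for a ReLU network of width $M$ and a teacher of width $M^*<M$. Each assignment $\varsigma$ of model neurons to true neurons gives a splitting manifold $\mathcal M_\varsigma$. These manifolds meet along their boundaries, and their dimension grows with $M$. This suggests that a sampler gains freedom of movement with each additional neuron.

**Why Splitting Is Not Enough.** A ReLU neuron can also be reversed, because $\phi(t)=\max(t,0)$ satisfies
$$\phi(t)-\phi(-t)=t. \tag{1}$$
A reversal changes the network by a linear function, which surplus neurons can cancel. If the cancellation uses all of them, no neuron is left to undo the reversal. This raises our question: *at which widths can every exact representation of $f^*$ be reached from the splitting manifolds without changing the function?* Table 1 shows the answer in one case.

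| $M$ | 6 | 7 | 8 | 9 | 10 | 11 | $\ge 12$ |
|---|---|---|---|---|---|---|---|
| components | 720 | 1 | 2,298,241 | 1 | 1 | 239,500,801 | 1 |

*Table 1: Components of the set of exact representations, for almost every teacher with six neurons, five inputs and one output (Theorem 1).*

**Our Contributions.** We

- count the components for almost every teacher, at every width and in all dimensions $p\ge2$, $q\ge1$ (Theorem 1);
- find the sharp surplus beyond which the set is connected for every teacher (Theorem 2);
- show that the extra components leave nontrivial homology at all larger widths (Theorem 3);
- derive consequences for sampling and weight decay, and extend the count to biases and to GELU and SiLU activations (Section 4).

## 2 Related Work and Background

The closest result is due to Şimşek et al. (2021). They prove that one surplus neuron connects the networks obtained from a teacher by copying neurons and adding cancelling groups. They also show that these are all exact representations for a class of smooth activations, which excludes ReLU, GELU and SiLU. We reuse their device of permuting neurons through an empty slot.

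That (1) creates further representations is known (Petzka et al., 2020; Martinelli et al., 2024), and our Lemma 1 is a version of these descriptions. Dereich and Kassing (2022) count the components of the representations of a scalar ReLU function at its *minimal* width. Zhao et al. (2025) count components for linear networks. To our knowledge, no count was available for ReLU networks above the minimal width in input dimension $p\geq 2$.

A second line of work concerns a finite sample of size $n$. Width $n+1$ guarantees connectivity in several settings (Nguyen, 2021; Kim et al., 2025). For any given width, Kuditipudi et al. (2019) design a data set with disconnected minima. With weight decay, Kim et al. (2025) find an isolated optimum at the largest width of an irreducible solution. There the penalty confines the neurons to finitely many directions, and the critical widths depend on the data. In our setting all directions and norms are allowed, and the critical widths are explicit.

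### 2.1 Background and Instructive Example

Two mechanisms produce extra components, which we call *islands*.

**Example 1.** Let $f^*(x)=\phi(x_1)+\phi(x_2)$. By (1),
$$f^*(x)=\phi(-x_1)+\phi(-x_2)+\phi(x_1+x_2)-\phi(-x_1-x_2).$$
The first two neurons are held in place by the kinks of $f^*$. The last two must cancel each other's kink and supply the function $x_1+x_2$. Only rescaling remains possible. At widths $2,3,4,5$ there are $2,1,25,1$ components.

**Example 2.** Let $f^*(x)=\phi(x_1)+\phi(x_2)+\phi(-x_1/2-x_2/3)$. Then
$$f^*(x)=\tfrac12\phi(x_1)+\tfrac12\phi(-x_1)+\tfrac23\phi(x_2)+\tfrac13\phi(-x_2)+\phi(x_1/2+x_2/3).$$
Here the reversal of the third neuron is cancelled by partly reversing the other two. After balancing, this network has the same norm as the teacher.

Neither network arises by splitting. On the domain $\mathbb R^p$, the descriptions of exact and of minimum-norm representations in Rügamer (2026, Lemma 2 and Corollary 2) are therefore incomplete.

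## 3 The Non-Identifiability Set

**Model Definition.** Let $p\ge2$ and $q\ge1$. The model and the teacher are
$$f_{\mathbf w}(x)=\sum_{m=1}^M a_m\,\phi(u_m^\top x),\qquad f^*(x)=\sum_{j=1}^{k} b_j\,\phi(\theta_j^\top x),$$
with neurons $\omega_m=(u_m,a_m)\in\mathbb R^p\times\mathbb R^q$ and $k:=M^*\geq 1$. We always assume that $b_j\neq0$ and that the $\theta_j$ are pairwise non-collinear unit vectors. The *surplus* is $r:=M-k\ge0$, and the *non-identifiability set* is
$$\mathcal Z_M:=\{\mathbf w: f_{\mathbf w}(x)=f^*(x)\text{ for all }x\in\mathbb R^p\}.$$
We write $\mathbf w^*\in\mathcal Z_M$ for the teacher padded with zero neurons. A *rescaling* replaces each $(u_m,a_m)$ by $(s_mu_m,a_m/s_m)$ with $s_m>0$. A neuron is *active* if $u_m\ne0$ and $a_m\neq0$. It then lies on the ray, and on the line, spanned by $u_m$. Components are path components.

**Scope.** Equality on $\mathbb R^p$ is the appropriate notion for inputs of full support, such as Gaussian inputs. The case $q=1$ is the model of Rügamer (2026).

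For $F,S\subseteq[k]$, put
$$E_F:=\operatorname{span}\{\theta_j:j\in F\},\qquad A_S:=\sum_{j\in S}b_j\theta_j^\top,\qquad R_S:=\text{row space of }A_S .$$
For disjoint $F,S$ and an integer $t\ge0$, the *sheet* $\Sigma(F,S,t)$ is the set of triples $z\in(\mathbb R^q)^F$, $C=(c_1,\dots,c_t)\in\mathbb R^{q\times t}$, $V=(v_1,\dots,v_t)\in\mathbb R^{p\times t}$ satisfying
$$A_S+\sum_{j\in F}z_j\theta_j^\top=CV^\top. \tag{2}$$
A point of the sheet defines a network with

- an unchanged neuron $(\theta_j,b_j)$ for each $j\notin F\cup S$;
- a reversed neuron $(-\theta_j,b_j)$ for each $j\in S$;
- two neurons $(\theta_j,b_j-z_j)$ and $(-\theta_j,z_j)$ for each $j\in F$;
- a *pair* $(v_i,c_i)$, $(-v_i,-c_i)$ for each $i\le t$.

This network uses $|F|+2t$ surplus neurons. We call this number the *cost* of the sheet. If the cost is less than $r$, we pad with zero neurons.

**Lemma 1.** *The networks of sheets of cost at most $r$ lie in $\mathcal Z_M$. Every point of $\mathcal Z_M$ is joined within $\mathcal Z_M$ to a permutation of one of them. If $r\ge1$, all permutations of $\mathbf w^*$ and all splitting manifolds lie in one component, the* main component.

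Call a sheet *rigid* if it is nonempty and, at each of its points, the listed neurons are active and lie on distinct rays.

**Lemma 2.** *Let $\Sigma(F,S,t)$ be rigid and of cost exactly $r$, and fix an ordering of its neurons. The set $\mathcal O$ of all rescalings of its networks is open and closed in $\mathcal Z_M$. It is homeomorphic to $\Sigma(F,S,t)\times(0,\infty)^{M-t}$.*

All proofs are in Appendix A.

### 3.1 Generic Teacher

**Assumption 1.** For all disjoint $F,S\subseteq[k]$,
$$\dim(R_S+E_F)=\min\{p,\ |F|+|S|,\ |F|+q\}.$$

This holds for almost every teacher (Appendix A.1). Define
$$N_{\rm in}:=\mathbf 1\{k>p\}\binom kp\big(2^{k-p}-1\big),\qquad N_{\rm out}:=\mathbf 1\{q<p\}\sum_{s=q+1}^{k}\binom ks .$$

**Theorem 1.** *Under Assumption 1, $\mathcal Z_k$ has $k!$ components. For $r\ge1$, the number of components of $\mathcal Z_M$ is*
$$1+\mathbf 1\{r=p\}\,M!\,N_{\rm in}+\mathbf 1\{r=2q\}\,\frac{M!\,N_{\rm out}}{2^{q-1}q!}.$$
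*The islands counted by the second term are single rescaling orbits. Those counted by the third are homeomorphic to $GL_q^+(\mathbb R)\times(0,\infty)^{M-q}$, and are single rescaling orbits if $q=1$.*

*In particular, for $M>M^*$ the set $\mathcal Z_M$ is disconnected if and only if*
$$M=M^*+p\ \text{ with }M^*>p,\qquad\text{or}\qquad M=M^*+2q\ \text{ with }q<\min\{p,M^*\}.$$

The two widths correspond to the two ways of cancelling a general linear map from $\mathbb R^p$ to $\mathbb R^q$. One can partly reverse $p$ teacher neurons, or one can use $q$ pairs. The main step of the proof shows that every mixture of the two deforms into one of them or into the teacher.

Modulo permutations there are $N_{\rm in}$ or $N_{\rm out}$ islands, and both numbers grow exponentially in $M^*$. For $q=1$, a network on an island is overparametrized and yet locally identifiable up to rescaling. In the experimental setting $p=M^*=5$ of Rügamer (2026), a generic teacher has islands only at $M=7$, where there are $131{,}040$ of them.

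### 3.2 Arbitrary Teacher

Special teachers can have islands at other widths, but only up to an explicit surplus.

**Theorem 2.** *Let*
$$r_{\max}:=\max\big\{p,\ \ p+\min\{p,q\}-2,\ \ 2\min\{q,p-1\}\big\}.$$
*For every teacher, $\mathcal Z_M$ is connected whenever $r>r_{\max}$. For every $p$ and $q$, there is a teacher for which it is disconnected at $r=r_{\max}$.*

For scalar outputs, $p+1$ surplus neurons thus always suffice, however wide the teacher is.

### 3.3 Islands vs. Holes

One more neuron attaches an island to the main component, but it does so along a loop that cannot be contracted. Each further neuron raises the dimension of this hole by one.

**Theorem 3.** *Under Assumption 1, the singular homology of $\mathcal Z_M$ satisfies*
$$\operatorname{rank}H_{r-p}(\mathcal Z_M)\ge N_{\rm in}\quad(r>p),\qquad \operatorname{rank}H_{r-2q}(\mathcal Z_M)\ge N_{\rm out}\quad(r>2q).$$

## 4 Practical Consequences

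### 4.1 Sampling

Let $q=1$. Draw $x_i\sim\mathcal N(0,I_p)$ and $\varrho_i\sim\mathcal N(0,\sigma^2)$ independently, and set $y_i=f^*(x_i)+\varrho_i$. For fixed $\lambda>0$, the posterior $\mathbb P_n$ has density proportional to $e^{-\mathcal L_n}$, where
$$\mathcal L_n(\mathbf w)=\frac1{2\sigma^2}\sum_{i=1}^n\big(y_i-f_{\mathbf w}(x_i)\big)^2+\lambda\|\mathbf w\|^2 .$$
Define the barrier between two networks, and the spectral gap of Langevin dynamics, by
$$B_n(\mathbf w,\mathbf w'):=\inf_\gamma\max_\tau\mathcal L_n(\gamma(\tau))-\max\{\mathcal L_n(\mathbf w),\mathcal L_n(\mathbf w')\},\qquad \mathrm{gap}_n:=\inf_g\frac{\mathbb E_{\mathbb P_n}\|\nabla g\|^2}{\operatorname{Var}_{\mathbb P_n}(g)} .$$
Here $\gamma$ ranges over all paths from $\mathbf w$ to $\mathbf w'$ in weight space, and $g$ over nonconstant bounded locally Lipschitz functions.

**Theorem 4.** *Let $q=1$ and $r\ge1$, and let Assumption 1 hold.*

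1. *If $\mathbf w,\mathbf w'$ lie in the same component of $\mathcal Z_M$, then $B_n(\mathbf w,\mathbf w')$ is bounded by a constant independent of $n$ and of the data.*
2. *If $\mathcal Z_M$ is disconnected, there is $c>0$ such that the following holds almost surely. For all $\mathbf w,\mathbf w'$ in different components, $\liminf_n B_n(\mathbf w,\mathbf w')/n\ge c$. Moreover, $\mathrm{gap}_n\le e^{-cn}$ for all large $n$.*

Adding one neuron can therefore create barriers between functionally identical networks that grow with $n$, where previously each such barrier was bounded.

### 4.2 Prior Influence

The Gaussian prior penalizes the island in Example 1, but not the one in Example 2. The second situation is typical for wide teachers.

**Proposition 1.** *Let $q=1$ and $r=p$, and let Assumption 1 hold. Some island contains a minimizer of $\|\mathbf w\|^2$ over $\mathcal Z_M$ if and only if $0\in\operatorname{conv}\{b_j\theta_j:j\in[k]\}$. For a teacher with i.i.d. centered Gaussian weights, this has probability*
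$$1-2^{1-k}\sum_{i=0}^{p-1}\binom{k-1}{i}.$$

The probability equals $1/2$ at $M^*=2p$ and tends to one as $M^*$ grows. These minimizers are the counterpart of the isolated optima of Kim et al. (2025). By Theorem 1, they remain cut off from the teacher even when the norm is allowed to grow.

### 4.3 Biases and Smooth Activations

**Proposition 2.** *The component counts of Theorem 1, and all of Theorem 2, also hold for*

1. *ReLU networks on $\mathbb R^p$ with hidden and output biases, under the same conditions on $(\theta_j,b_j)$;*
2. *bias-free GELU and SiLU networks, where the $\theta_j$ are nonzero but need not be unit vectors.*

## 5 Discussion

For almost every teacher and at all but at most two overparametrized widths, every exact representation can be reached from the splitting manifolds. The exceptional surpluses are the input dimension and twice the output dimension.

**Implications.** Connectivity at one width does not imply connectivity at the next. In addition, a chain that finds no redundant direction other than rescaling does not show that the model is minimal, since it may have been started on an island.

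**Extensions and Future Work.** We do not determine the posterior mass of the islands, or how often an optimizer reaches them. Theorem 4 does not assert fast mixing at the other widths, where local minima with positive excess risk may still trap a sampler. Theorem 3 gives lower bounds only. Bounded input domains with biases need a separate analysis, because a single neuron can then be linear on the whole domain. The same applies to deeper layers.

## A Derivations and Proofs

### A.1 Genericity of Assumption 1

The left side of Assumption 1 is the rank of the matrix obtained by stacking $A_S$ and the rows $\theta_j^\top$, $j\in F$. The right side is an upper bound for this rank. The rank is invariant under rescaling, so we may drop the normalization of the $\theta_j$. Equality then means that a sum of squared minors, which is a polynomial in the teacher's weights, does not vanish.

This polynomial is not identically zero. Choose $S'\subseteq S$ of size $\min\{|S|,q\}$. Let the $b_j$ be distinct standard basis vectors for $j\in S'$, and zero for $j\in S\setminus S'$. Then $R_S+E_F=E_{F\cup S'}$, which has the required dimension when the $\theta_j$ are in general position. There are finitely many pairs $(F,S)$, so the assumption fails only on a null set. ∎

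### A.2 Proof of Lemma 1

By (1), the network of a triple $(z,C,V)$ computes
$$f^*(x)-\Big(A_S+\sum_{j\in F}z_j\theta_j^\top-CV^\top\Big)x. \tag{3}$$
This proves the first claim.

For a unit vector $v$, let $\mu_{\mathbf w}(v)$ be the sum of $\|u_m\|a_m$ over the active neurons on the ray of $v$. Then $f_{\mathbf w}(x)=\sum_v\mu_{\mathbf w}(v)\phi(v^\top x)$. The functions $|v^\top x|$ belonging to distinct lines are linearly independent, since in a finite family only $|v^\top x|$ fails to be differentiable at a generic point of $v^\perp$. Comparing the even parts of $f_{\mathbf w}$ and $f^*$ gives, for $\mathbf w\in\mathcal Z_M$,
$$\mu_{\mathbf w}(\theta_j)+\mu_{\mathbf w}(-\theta_j)=b_j,\qquad \mu_{\mathbf w}(v)+\mu_{\mathbf w}(-v)=0\quad\text{for } v\notin\{\pm\theta_1,\dots,\pm\theta_k\}. \tag{4}$$

Put $z_j=\mu_{\mathbf w}(-\theta_j)$, $S=\{j:z_j=b_j\}$ and $F=\{j:z_j\notin\{0,b_j\}\}$. Choose a unit vector $v_i$ on each of the $t$ non-teacher lines that meet the support of $\mu_{\mathbf w}$, and put $c_i=\mu_{\mathbf w}(v_i)$. By (4), the network of this triple has the same $\mu$ as $\mathbf w$. By (3), the triple satisfies (2). The support of $\mu_{\mathbf w}$ has $k+|F|+2t\le M$ elements, so the cost is at most $r$.

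Write $\mathbf w\sim\mathbf w'$ if $\mathbf w$ is joined within $\mathcal Z_M$ to a permutation of $\mathbf w'$. This is an equivalence relation, and
$$\mu_{\mathbf w}=\mu_{\mathbf w'}\ \Longrightarrow\ \mathbf w\sim\mathbf w'. \tag{5}$$
To see this, rescale the active neurons to $\|u_m\|=1$. On each ray, transfer all output weight linearly to one neuron. Then shrink the inactive neurons to zero. The function is unchanged throughout, and the result depends only on $\mu_{\mathbf w}$ up to permutation. This proves the second claim.

Now let $r\ge1$. Any neuron of $\mathbf w^*$ can be moved to an empty slot: give the zero neuron the same input weight, transfer the output weight, and shrink the old neuron to zero. Such moves generate all arrangements of the $k$ neurons in $M$ slots. The class of $\mathbf w^*$ is therefore a single component. Splitting preserves $\mu$, so this component contains all splitting manifolds. ∎

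### A.3 Proof of Lemma 2

*Openness.* Let $\mathbf w\in\mathcal O$. Choose disjoint neighborhoods, in projective space, of the lines occupied by $\mathbf w$. These lines include all teacher lines. If $\mathbf w'\in\mathcal Z_M$ is close to $\mathbf w$, its neurons are active, lie on distinct rays and remain in their neighborhoods. Each neighborhood contains at most two neurons.

By (4), every teacher line carries an active neuron, and no other line carries exactly one. In the neighborhood of a teacher line, one neuron thus lies on that line. A second neuron, if present, must lie there too, since it would otherwise be alone on its line. In every other neighborhood, the two neurons lie on opposite rays of one line, and their weights cancel. Hence $\mathbf w'$ is a rescaling of the network of a triple with the same $F,S,t$ and the same ordering. By (3) this triple satisfies (2), so $\mathbf w'\in\mathcal O$.

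*Coordinates.* Replacing $(v_i,c_i)$ by $(sv_i,c_i/s)$ preserves the sheet. We may therefore take the first neuron of each pair to be exactly $(v_i,c_i)$. The point of the sheet and the other $M-t$ scale factors are then unique continuous functions of $\mathbf w\in\mathcal O$. This gives the homeomorphism.

*Closedness.* Along a sequence in $\mathcal O$ that converges in weight space, $C$ and $V$ converge. So does each $z_j$, which equals $\|u_m\|a_m$ for the appropriate $m$. The limit satisfies (2), so its neurons are active by rigidity. The scale factors and their inverses therefore stay bounded, and the limit lies in $\mathcal O$. ∎

### A.4 Deformations of Sheets

In this subsection the teacher is arbitrary and all sheets have cost at most $r$. We identify a point of a sheet with its network. A path in a sheet is then a path in $\mathcal Z_M$. By (5), the following operations also preserve the equivalence class:

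- deleting $j$ from $F$ when $z_j=0$;
- deleting a pair with $c_i=0$ or $v_i=0$;
- *opening* an index $l\notin F$, that is, passing to $\Sigma(F\cup\{l\},S\setminus\{l\},t)$ with $z_l=b_l\mathbf 1\{l\in S\}$. This raises the cost by one.

We write $\operatorname{col}$ for the column space, which is $\{0\}$ if $t=0$. Case (a) below is the usual Carathéodory pruning step (cf. Mishkin and Pilanci, 2023). The other cases move the directions of the neurons.

**Lemma 3.** *A point of $\Sigma(F,S,t)$ is equivalent to a point of a sheet of lower cost in each of the following cases.*

(a) *The vectors $\theta_j$ $(j\in F)$ and $v_1,\dots,v_t$ are linearly dependent.*

(b) *The vectors $c_1,\dots,c_t$ are linearly dependent.*

(c) *$z_j\in\operatorname{col}C$ for some $j\in F$.*

(d) *$\theta_l\in(E_F+\operatorname{col}V)\setminus E_F$ for some $l\in[k]$.*

*Proof.* Each path below has parameter $\tau\in[0,1]$ and preserves (2).

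(a) Let $\sum_{j\in F}\alpha_j\theta_j+\sum_i\beta_iv_i=0$ be a nontrivial relation. For $h\in\mathbb R^q$, replace $z_j$ by $z_j+\tau\alpha_jh$ and $c_i$ by $c_i-\tau\beta_ih$. Choose $h$ so that one of these vectors vanishes at $\tau=1$.

(b) Let $C\beta=0$ with $\beta_i\neq0$. Replace $V$ by $V-\tau v_i\beta^\top/\beta_i$. Its $i$th column vanishes at $\tau=1$.

(c) Let $z_j=C\beta$. Replace $z_j$ by $(1-\tau)z_j$ and $V$ by $V-\tau\theta_j\beta^\top$.

(d) Write $\theta_l=\sum_{j\in F}\alpha_j\theta_j+\sum_i\beta_iv_i$, where $\beta_1\ne0$ after renumbering. Use the path
$$v_1+\tau\Big(\frac{\theta_l}{\beta_1}-v_1\Big),\qquad z_j+\tau\frac{\alpha_j}{\beta_1}c_1\quad(j\in F),\qquad c_i-\tau\frac{\beta_i}{\beta_1}c_1\quad(i\ge2).$$
Both sides of (2) change by $\tau\beta_1^{-1}c_1\sum_{j\in F}\alpha_j\theta_j^\top$. At $\tau=1$ the first pair lies on the line of $\theta_l$. The network then has the same $\mu$ as a point of $\Sigma(F\cup\{l\},S\setminus\{l\},t-1)$ with $z_l=b_l\mathbf 1\{l\in S\}-c_1/\beta_1$. The cost has dropped by one. ∎

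Call a point *reduced* if none of the four cases applies. By Lemmas 1 and 3, every equivalence class contains a reduced point. At a reduced point, $C^\top$ is onto $\mathbb R^t$. Transposing (2) then shows that $R_S$ and $\operatorname{col}V$ agree modulo $E_F$. Hence
$$R_S+E_F=E_F\oplus\operatorname{col}V,\qquad \dim(R_S+E_F)=|F|+t. \tag{6}$$
Since (b) and (c) fail, we also have
$$t\le q,\qquad\text{and if }t=q\text{, then }C\text{ is invertible and }F=\varnothing. \tag{7}$$

**Lemma 4.** *A point of $\Sigma(F,S,t)$ is equivalent to $\mathbf w^*$ in each of the following cases.*

(a) *$F=\varnothing$, $t=q$, $C$ is invertible and $r\ge2q+1$.*

(b) *$t=0$, $(\theta_j)_{j\in F}$ is a basis of $E_{[k]}$ and $r\ge|F|+1$.*

*Proof.* Open some $l\in S$ and move $z_l$ linearly from $b_l$ to $0$. Put $A=A_{S\setminus\{l\}}+z_l\theta_l^\top$. In case (a), maintain (2) by setting $V^\top=C^{-1}A$. In case (b), the rows of $A$ lie in $E_{[k]}$, so (2) has a unique solution $(z_j)_{j\in F}$, which depends linearly on $A$.

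At the end, delete the opened index. The hypothesis holds again, with $S\setminus\{l\}$ in place of $S$. Once $S$ is empty, we have $V=0$ in case (a) and $z=0$ in case (b). The network then has the same $\mu$ as $\mathbf w^*$. ∎

### A.5 Proof of Theorem 1

*Step 1: the reduced points.* Consider a reduced point of $\Sigma(F,S,t)$.

If $S=\varnothing$, then (6) gives $t=0$. By (2) and the independence of $(\theta_j)_{j\in F}$, all $z_j$ vanish. Since (c) fails, $F=\varnothing$, and the point is $\mathbf w^*$.

If $S\ne\varnothing$ and $t=0$, then (6) and Assumption 1 force $|F|=p$.

If $S\neq\varnothing$ and $t\ge1$, then $|F|<p$. Pick $l\in S$. Assumption 1, applied to $F\cup\{l\}$ and $\varnothing$, gives $\theta_l\notin E_F$. Since (d) fails, (6) gives $\theta_l\notin R_S+E_F$. So $R_S+E_F$ is a proper subspace of $E_{F\cup S}$, and
$$|F|+t<\min\{p,\ |F|+|S|\}.$$
Assumption 1 now forces $t=q$. By (7), $F=\varnothing$, and so $q<\min\{p,|S|\}$.

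Every reduced point other than $\mathbf w^*$ therefore lies on a sheet of one of two types:

- **Type I:** $|F|=p$, $S\neq\varnothing$, $t=0$. There are $N_{\rm in}$ such sheets, each of cost $p$.
- **Type II:** $F=\varnothing$, $|S|>q$, $t=q<p$. There are $N_{\rm out}$ such sheets, each of cost $2q$.

*Step 2: these sheets are rigid.* A sheet of type I is a single point, because $(\theta_j)_{j\in F}$ is a basis of $\mathbb R^p$. Suppose that $z_j\in\{0,b_j\}$ for some $j\in F$. Then (2) gives $R_{S'}\subseteq E_{F\setminus\{j\}}$, with $S'=S$ or $S'=S\cup\{j\}$. But Assumption 1 says that $R_{S'}+E_{F\setminus\{j\}}=\mathbb R^p$, a contradiction.

For type II, $A_S$ has rank $q$. The solutions of $CV^\top=A_S$ are exactly those with $C\in GL_q(\mathbb R)$ and $V^\top=C^{-1}A_S$. In particular, the $c_i$ are nonzero and the $v_i$ form a basis of $R_S$. For every $l\in[k]$, Assumption 1 gives
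$$\dim(R_S+\mathbb R\theta_l)=\dim(R_{S\setminus\{l\}}+\mathbb R\theta_l)=q+1.$$
So $R_S$ contains no teacher line, and the sheet is rigid.

*Step 3: counting.* If $r=0$, the only reduced point is $\mathbf w^*$, and its sheet is rigid. By Lemma 2, $\mathcal Z_k$ consists of $k!$ rescaling orbits, each of them a component.

Let $r\ge1$, and let $\mathbf w$ lie outside the main component. Its class contains a reduced point of type I or II. By Lemma 4 and (7), $r$ equals the cost of that point. So $\mathbf w$ is joined to one of the open and closed sets $\mathcal O$ of Lemma 2, and hence lies in it. Conversely, none of these sets meets the main component, because $\mathbf w^*$ has an inactive neuron.

A network in $\mathcal O$ determines $F$, $S$, $t$, the slots of the neurons on teacher lines, and the matching of the other slots into pairs. Two orderings give the same set $\mathcal O$ if they differ by permuting pairs or by swapping within pairs. Otherwise they give disjoint sets. Each sheet thus yields $M!/(2^tt!)$ disjoint sets. For type I each set is one rescaling orbit. For type II each set has two components, distinguished by the sign of $\det C$, and these are rescaling orbits when $q=1$. Summing gives the formula. ∎

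### A.6 Proof of Theorem 2

*Connectivity.* Let $r>r_{\max}$ and take a reduced point. By (6), $E_F\oplus\operatorname{col}V\subseteq E_{[k]}$. If $t\ge1$, the inclusion is strict, since otherwise (d) would apply. Thus $t\le\min\{q,p-1\}$.

If $t=q$, then $r>2q$, and Lemma 4(a) applies by (7).

Otherwise $t\le\min\{p,q\}-1$, so $p+t\le r$. Open indices until the $\theta_j$ $(j\in F)$ and the $v_i$ together form a basis of $E_{[k]}$. The cost is now at most $p+t$. As long as $t\geq1$, some $\theta_l$ lies outside $E_F$. The path in Lemma 3(d) exchanges one $v_i$ for this $\theta_l$, which preserves the basis property and lowers the cost. When $t=0$, Lemma 4(b) applies because $r>p$.

Every class is therefore the class of $\mathbf w^*$, and $\mathcal Z_M$ is connected by Lemma 1.

*Sharpness.* Theorem 1 provides teachers disconnected at $r=p$, and at $r=2q$ if $q<p$. If $q\ge p$, the last two terms defining $r_{\max}$ coincide. If $q=1$, the middle term is less than $p$. It remains to treat $r=p+\min\{p,q\}-2$ for $q\ge2$.

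Put $t=\min\{p,q\}-1$ and $F=\{t+1,\dots,p-1\}$, so that $|F|+2t=r$. Let $e_i$ and $g_i$ be the standard bases of $\mathbb R^p$ and $\mathbb R^q$, and put
$$A=\sum_{i\le t}g_ie_i^\top-\sum_{j\in F}g_qe_j^\top .$$
The teacher has the neurons $(\theta_j,b_j)=(e_j,2g_q)$ for $j\in F$, and $p$ further neurons indexed by a set $S$. For these, choose a basis of unit vectors $\theta_l\notin e_p^\perp$ whose dual basis vectors $\theta_l^\vee$ avoid $\ker A$. A generic basis will do. Setting $b_l=A\theta_l^\vee\neq0$ gives $A_S=A$.

The sheet $\Sigma(F,S,t)$ contains the point $z_j=g_q$, $c_i=g_i$, $v_i=e_i$. At any of its points, the matrix $CV^\top$ has rank at most $t$, and by (2) its columns are
$$g_1,\dots,g_t,\qquad z_j-g_q\ \ (j\in F),\qquad 0 .$$
Hence $z_j\in g_q+\operatorname{span}\{g_1,\dots,g_t\}$, and so $z_j\notin\{0,b_j\}$. Moreover, $C$ and $V$ have rank $t$. The row space $\operatorname{col}V$ lies in $e_p^\perp$ and projects injectively onto the first $t$ coordinates, so it contains no teacher line. The sheet is therefore rigid, and Lemma 2 shows that $\mathcal Z_M$ is disconnected. ∎

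### A.7 Proof of Theorem 3

Take a sheet of type I or II, of cost $r_0$, and put $d=r-r_0\ge1$. Fix one of its networks at width $k+r_0$. Order it so that it starts with $\omega=(-\theta_j,b_j)$ for some $j\in S$, followed by another neuron $\omega'$. Let $\mathcal O\subseteq\mathcal Z_{k+r_0}$ be the corresponding set of Lemma 2.

*A sphere.* The set $\mathbb S=\{h\in\mathbb R^{d+2}:\sum_mh_m=0,\ \|h\|_1=2\}$ is a $d$-sphere. On it, the positive parts $h_m^+$ and the negative parts $h_m^-$ each sum to one. Define $\iota:\mathbb S\to\mathcal Z_M$ by replacing $\omega,\omega'$ with the $d+2$ neurons
$$\sqrt{h_m^+}\,\omega+\sqrt{h_m^-}\,\omega',\qquad m=1,\dots,d+2.$$

*A map that detects it.* Put $\chi_m(\mathbf w)=\|u_m\|\langle a_m,b_j\rangle/\|b_j\|^2$. Let $U$ be the set of $\mathbf w\in\mathcal Z_M$ such that

- the neurons $m\le d+1$ lie on the ray of $-\theta_j$ and have $\chi_m>0$;
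- $(\omega,\omega_{d+2},\dots,\omega_M)\in\mathcal O$.

By (4), $\chi=(\chi_1,\dots,\chi_{d+1})$ maps $U$ into the interior of the simplex $\Delta^d$.

The set $U$ is open in $\mathcal Z_M$. Near a point of $U$, only the first $d+1$ neurons are close to the line of $\theta_j$. They all have $\chi_m>0$, so no nonempty subset of them can cancel, and by (4) they stay on that line. Merging them gives $\omega$, and the openness of $\mathcal O$ gives the second condition.

Since $\mathcal O$ is closed, a limit point of $U$ at which $\chi_1,\dots,\chi_{d+1}$ are positive belongs to $U$. Define $\kappa:\mathcal Z_M\to\Delta^d/\partial\Delta^d$ to be $\chi$ on $U$ and the base point elsewhere. It is continuous on the closed sets $\overline U$ and $\mathcal Z_M\setminus U$, hence continuous.

The preimage $\iota^{-1}(U)$ is the open cell $\{h_1,\dots,h_{d+1}>0\}$ of $\mathbb S$, on which $\chi_m=h_m$. So $\kappa\circ\iota$ collapses the complement of one open cell and has degree $\pm1$.

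The triple $(F,S,t)$ read off from $\mu$ in Appendix A.2 is constant on $U\cup\iota(\mathbb S)$. The map $\kappa$ of one sheet is therefore constant on the sphere of any other sheet. The spheres of the sheets of cost $r_0$ are thus linearly independent in $H_d(\mathcal Z_M)$. ∎

### A.8 Proof of Theorem 4

Along a fixed path in $\mathcal Z_M$, only the term $\lambda\|\mathbf w\|^2$ of $\mathcal L_n$ varies. This proves part 1.

For part 2, put
$$\mathcal R_n(\mathbf w)=\frac1{2\sigma^2n}\sum_{i=1}^n\big[(y_i-f_{\mathbf w}(x_i))^2-\varrho_i^2\big],\qquad \mathcal R(\mathbf w)=\frac{\mathbb E\,(f_{\mathbf w}(x)-f^*(x))^2}{2\sigma^2}.$$
Then $\mathcal L_n=n\mathcal R_n+\lambda\|\cdot\|^2$ up to a constant. The function $\mathcal R$ is continuous and vanishes exactly on $\mathcal Z_M$. The law of large numbers holds uniformly for a family that is continuous in a compact parameter and has an integrable envelope (van der Vaart, 1998, Example 19.8). So, almost surely, $\mathcal R_n\to\mathcal R$ uniformly on compact sets.

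Of any two distinct components, at least one is an island, and there are finitely many islands. It therefore suffices to fix one. By Theorem 1 it is the rescaling orbit of a network $\mathbf w^0$, which we take to be balanced, meaning $\|u_m\|=|a_m|$ for all $m$. Put
$$\Psi(\mathbf w)=\big(|a_m|u_m,\ \|u_m\|a_m\big)_{m\le M},\qquad D(\mathbf w)=\|\Psi(\mathbf w)-\Psi(\mathbf w^0)\|.$$
The island is $\{D=0\}$, and $\|\nabla D(\mathbf w)\|\le2\|\mathbf w\|$ almost everywhere. Every network has a balanced version with the same function and the same $\Psi$. On balanced neurons, $\Psi$ agrees with the homeomorphism $\omega\mapsto\|\omega\|\omega/\sqrt2$ of $\mathbb R^{p+1}$.

The island is open in $\mathcal Z_M$. Hence, for small $\varepsilon>0$, we have $D>2\varepsilon$ on the rest of $\mathcal Z_M$. The balanced networks in the shell $T=\{\varepsilon\le D\le2\varepsilon\}$ form a compact set that misses $\mathcal Z_M$. On this set $\mathcal R\ge4c$ for some $c>0$. Since $\mathcal R_n$ depends only on the function, $\mathcal R_n\ge3c$ on all of $T$ for large $n$.

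Every path from the island to another component crosses $T$. Its endpoints $\mathbf w,\mathbf w'$ have $\mathcal R_n=0$, so
$$B_n(\mathbf w,\mathbf w')\ge3cn-\lambda\max\{\|\mathbf w\|^2,\|\mathbf w'\|^2\}.$$

For the spectral gap, take $g=\min\{1,\max\{0,2-D/\varepsilon\}\}$. Let $\nu$ be the measure with density $e^{-n\mathcal R_n-\lambda\|\mathbf w\|^2}$ and total mass $Z$, and put $\nu_i=\nu(g=i)$ for $i=0,1$. For large $n$, we have $\mathcal R_n\le c$ on fixed small balls around $\mathbf w^0$ and $\mathbf w^*$. For a constant $K$ and all large $n$, it follows that
$$\min\{\nu_0,\nu_1\}\ge K^{-1}e^{-cn},\qquad \nu(T)+\int\|\nabla g\|^2\,d\nu\le Ke^{-3cn}.$$
In particular $Z\le3\max\{\nu_0,\nu_1\}$ for large $n$, and so
$$\operatorname{Var}_{\mathbb P_n}(g)\ge\frac{\nu_0\nu_1}{Z^2}\ge\frac{\min\{\nu_0,\nu_1\}}{3Z}.$$
Thus $\mathrm{gap}_n\le3K^2e^{-2cn}\le e^{-cn}$ for large $n$. ∎

### A.9 Proof of Proposition 1

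For $\mathbf w\in\mathcal Z_M$, the AM–GM inequality and (4) give
$$\|\mathbf w\|^2\ge2\sum_v|\mu_{\mathbf w}(v)|\ge2\sum_j|b_j|,$$
and the balanced teacher attains this bound. An island attains it exactly when it has no pair and $z_j/b_j\in(0,1)$ for all $j\in F$. In that case (2) is a nontrivial nonnegative relation among the $b_j\theta_j$, so $0$ lies in their convex hull.

Conversely, suppose that $0$ lies in the convex hull. Then the polytope $\{s\in[0,1]^k:\sum_js_jb_j\theta_j=0\}$ has a vertex $s\ne0$. Put $F=\{j:0<s_j<1\}$ and $S=\{j:s_j=1\}$. At a vertex, $(\theta_j)_{j\in F}$ is linearly independent, so $S\neq\varnothing$. Since $R_S\subseteq E_F$, Assumption 1 forces $|F|=p$. Hence $z_j=s_jb_j$ defines an island of type I that attains the bound.

Wendel's theorem (1962) concerns $k$ i.i.d. points in $\mathbb R^p$ whose law is symmetric about the origin and gives no mass to hyperplanes through it. It states that they lie in a common open half-space through the origin with probability $2^{1-k}\sum_{i<p}\binom{k-1}i$. Applying it to the vectors $b_j\theta_j$ gives the formula. ∎

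### A.10 Proof of Proposition 2

In both cases identity (1), equation (2) and all linear algebra in Appendices A.4–A.6 are unchanged. We list the modifications to the remaining steps.

*Biases.* The output bias is a continuous function of the other weights on $\mathcal Z_M$, so we may drop it and work modulo constant functions. Inactive neurons are constant. Replace rays and lines by oriented and unoriented affine hyperplanes. The functions $|v^\top x+\beta|$ of distinct hyperplanes are independent modulo affine functions, by the same differentiability argument. This gives (4), and with it Lemmas 1 and 2.

Each pair acquires a free offset, so each sheet is multiplied by $\mathbb R^t$. This does not change its number of components. At the end of the path in Lemma 3(d), we also move the offset of the first pair until its hyperplane is that of teacher neuron $l$.

*GELU and SiLU.* Both have the form $\phi(t)=t/2+\psi(t)$, where $\psi$ is even, real analytic, not a polynomial, and zero at the origin. Replace rays by points $u\ne0$ and lines by sets $\{\pm u\}$. Put $\mu_{\mathbf w}(u)=\sum_{m:u_m=u}a_m$, and omit all rescalings of single neurons.

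To obtain (4), suppose that $\sum_i\gamma_i\psi(u_i^\top x)\equiv0$, where the $u_i$ are nonzero and distinct up to sign. Choose $x_0$ such that the numbers $|u_i^\top x_0|$ are distinct and positive. Taylor expansion along $\mathbb Rx_0$ gives $\sum_i\gamma_i(u_i^\top x_0)^{2N}=0$ for infinitely many $N$. Considering the dominant term shows that all $\gamma_i$ vanish.

At the end of the path in Lemma 3(d), we also move within the sheet along $(sv_1,c_1/s)$ until $v_1=\pm\theta_l$.

In both cases the rigid sheets used above stay rigid, since their pair directions are linearly independent and not collinear with any $\theta_j$. The counts and the threshold follow as before. ∎
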